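# A Parameter-Counting Proof of the Structural Functional Observability Criteria for Generically Diagonalizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the criteria of Zhang, Fernando and Darouach for the structural functional observability (SFO) of systems with generically diagonalizable state matrices. One of these criteria says that SFO holds exactly when every functional state reaches an output and lies in no minimal dilation. The proof rests on one count: if the free parameters are algebraically independent, the support of an unobservable eigenvector has at most as many out-neighbors as elements, and strictly fewer when the eigenvalue is zero. The count yields both graph conditions, and no earlier theorem on structured systems is needed. Short proofs are also given for the characterization of generically diagonalizable matrices and for the structural output controllability criterion within the same class of systems.

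**Keywords:** Generic diagonalizability, functional observability, output controllability, dilations, algebraic independence

## 1 Introduction

An observer is often needed only for a few linear combinations of the states. Functional observability asks whether the measurements determine these combinations (Fernando et al., 2010). When only the zero patterns of the system matrices are known, the natural question is whether they do so for almost all parameter values. This property is called structural functional observability (SFO).

For the whole state vector, the answer is the dual of the theorem of Lin (1974): all states must reach an output, and the system graph must have no dilation. Proofs of that theorem were revisited by Hosoe and Matsumoto (1979), Mayeda (1981) and Linnemann (1986), among others. Montanari et al. (2022) proposed a version for selected states, phrased through minimal dilations. The rank test behind it is not sufficient for every state matrix (Zhang et al., 2025b; Montanari et al., 2025). Zhang et al. (2025a) then introduced generically diagonalizable systems, and proved that for them the dilation criterion and two generic-rank criteria are all equivalent to SFO. Zhang et al. (2026) study how often random graphs belong to this class.

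The proof of Zhang et al. (2025a) treats zero and nonzero eigenvalues by different means. It invokes a Popov–Belevitch–Hautus (PBH) type test for functional observability, the Hosoe–Matsumoto theorem on nonzero modes, submodularity of the generic rank, and two lemmas of Montanari et al. (2022) on minimal dilations. We show that all of these can be dispensed with. The contributions are the following.

- Firstly, we bound the number of out-neighbors of the support of an unobservable eigenvector by counting algebraically independent parameters (Proposition 1). One argument covers all eigenvalues.
- Secondly, we deduce the SFO theorem for generically diagonalizable systems (Zhang et al., 2025a, Theorem 2), with all four of its equivalent conditions and no further assumption. It appears below as Theorem 2, the main result.
- Lastly, we give self-contained proofs of two companion results of that paper: the characterization of generic diagonalizability, and the criterion for structural output controllability (SOC) of generically diagonalizable systems.

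The theorems are due to Zhang et al. (2025a), whose results we number as in the arXiv version. What is offered here is the proof.

Sections 2 and 3 fix terminology and record two routine lemmas. Section 4 characterizes generic diagonalizability and is not used later. Section 5 proves the main result, Section 6 treats SOC, and Section 7 concludes.

**Notations:** $[M_1;M_2]$ is the matrix with $M_1$ stacked above $M_2$. Kernels, eigenvectors and diagonalizability are taken over $\mathbb C$. Coordinates of $\mathbb C^n$ are identified with the state vertices $x_1,\dots,x_n$. We write $\operatorname{supp}v=\{x_i:v_i\ne0\}$, and the support of a subspace is the union of the supports of its vectors. The space of vectors supported in a set $S$ is $\mathbb C^S$.

## 2 Preliminaries

**Structured matrices:** A structured matrix $\bar M$ has entries in $\{0,*\}$, each $*$ standing for a separate real parameter. Giving values to the parameters produces a realization $M$. A property holds for *almost all* realizations if it holds outside a proper algebraic variety of the parameter space. For a matrix whose entries are polynomials in the parameters, the *generic rank*, denoted by $\operatorname{grank}$, is the largest rank attained. A square $\bar A$ is *generically diagonalizable* if almost all of its realizations are diagonalizable.

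Call a realization of one or several structured matrices *independent* if all its parameter values together are algebraically independent over $\mathbb Q$. This is a standard model of genericity (Murota, 2000).

**Lemma 1.** *Independent realizations exist outside any given proper variety. A matrix whose entries are rational-coefficient polynomials in the parameters attains its generic rank at every independent realization, and also at almost all realizations.*

**Proof:** A nonzero polynomial vanishes on a set of Lebesgue measure zero, and there are countably many polynomials over $\mathbb Q$. This gives the first claim. For the second, take a largest minor that is not identically zero. It is nonzero at every independent realization, and its zero set is a proper variety. $\square$

We use one fact from field theory (Lang, 2002, Ch. VIII, §1):

> **(T)** A field generated over $\mathbb Q$ by $k$ elements contains no more than $k$ algebraically independent elements.

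**Graph-theoretic terminologies:** Let $\bar A\in\{0,*\}^{n\times n}$ and $\bar C\in\{0,*\}^{p\times n}$. The digraph $\mathcal G(\bar A,\bar C)$ has state vertices $X=\{x_1,\dots,x_n\}$ and output vertices $Y=\{y_1,\dots,y_p\}$. It has an edge $x_j\to x_i$ when $\bar A_{ij}=*$, and an edge $x_j\to y_i$ when $\bar C_{ij}=*$. Its subgraph on $X$ is $\mathcal G(\bar A)$.

For $S\subseteq X$, let $\mathcal N(S)\subseteq X\cup Y$ be the set of out-neighbors of $S$. Equivalently, $\mathcal N(S)$ is the set of rows of $[\bar A;\bar C]$ having a $*$ in some column of $S$. The set $S$ is a *dilation* if $|\mathcal N(S)|<|S|$, and a *minimal dilation* if moreover no proper subset is a dilation. A state is *output-reachable* if a path leads from it to $Y$. Put

$$X_u=\{\text{states that are not output-reachable}\},\qquad X_d=\text{the union of all minimal dilations}.$$

## 3 Functional observability and SFO

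Consider the system

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx.$$

The triple $(A,C,F)$ is *functionally observable* if the input and output on a finite time interval determine $Fx(0)$. A structured triple $(\bar A,\bar C,\bar F)$ is *SFO* if almost all of its realizations are functionally observable (Zhang et al., 2025b).

Let $O=[C;CA;\dots;CA^{n-1}]$. By the Cayley–Hamilton theorem, $\ker O$ is the largest $A$-invariant subspace contained in $\ker C$.

**Lemma 2.** *Let $(A,C,F)$ be any independent realization. Then $(\bar A,\bar C,\bar F)$ is SFO if and only if $\ker O\subseteq\ker F$.*

**Proof:** Under a common input, two initial states give the same output exactly when their difference lies in $\ker O$. So a realization is functionally observable exactly when $\ker O\subseteq\ker F$, that is, when $\operatorname{rank}[O;F]=\operatorname{rank}O$. By Lemma 1, almost all realizations share these two ranks with the given one. Hence either almost all realizations are functionally observable or almost all are not, according to whether the given one is. $\square$

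## 4 Generically diagonalizable matrices

A *matching* of $\mathcal G(\bar A)$ is a set of edges with distinct tails and distinct heads. Let $\nu$ be the largest number of vertices covered by a family of disjoint cycles of $\mathcal G(\bar A)$, where self-loops count as cycles and the family may be empty.

**Theorem 1** (Zhang et al., 2025a, Theorem 1)**.** *For $\bar A\in\{0,*\}^{n\times n}$, the following are equivalent:*

- *(a) $\bar A$ is generically diagonalizable.*
- *(b) $\operatorname{grank}\bar A=\nu$.*
- *(c) Some maximum matching is the edge set of a family of disjoint cycles.*

**Proof:** The terms of a principal minor of $A$ correspond to the families of disjoint cycles covering exactly its index set. Hence $\det(sI-A)=s^{n-\nu}\phi_A(s)$, with $\phi_A$ monic of degree $\nu$.

Take disjoint cycles of lengths $\ell_1,\dots,\ell_k$ that cover $\nu$ vertices. Give every edge of the $j$th cycle the value $j$, and all other edges the value $0$. Then $s\phi_A(s)=s\prod_j(s^{\ell_j}-j^{\ell_j})$ has distinct roots, so the discriminant of $s\phi_A(s)$ is a nonzero polynomial in the parameters. Wherever it does not vanish, the nonzero eigenvalues are simple and zero has algebraic multiplicity $n-\nu$. At such points $A$ is diagonalizable if and only if $\operatorname{rank}A=\nu$. With Lemma 1, this proves (a)$\Leftrightarrow$(b).

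Different matchings contribute different monomials to a minor, so $\operatorname{grank}\bar A$ is the size of a maximum matching. Disjoint cycles covering $t$ vertices form a matching of size $t$. This proves (b)$\Leftrightarrow$(c). $\square$

This proof follows the outline of Zhang et al. (2025a). Their appeal to Hosoe and Matsumoto (1979) is replaced by the familiar device of exhibiting one realization with nonzero discriminant.

## 5 SFO criteria for generically diagonalizable systems

Throughout this section, $M=[A;C]$. We begin with the count, which holds for every $\bar A$.

**Proposition 1.** *Let $(A,C)$ be an independent realization. Suppose that $Av=\lambda v$ and $Cv=0$ with $v\ne0$, and put $S=\operatorname{supp}v$.*

- *(i) If $\lambda=0$, then $S$ is a dilation.*
- *(ii) If $\lambda\ne0$, then $S\subseteq X_u$.*

**Proof:** Let $d$ be the number of parameters of $(\bar A,\bar C)$, and scale $v$ so that one of its entries is $1$. In each row belonging to $\mathcal N(S)$, mark one parameter that lies in a column of $S$. In the corresponding row of the equation $Mv=[\lambda v;0]$, the marked parameter is multiplied by a nonzero entry of $v$, so we can solve for it.

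Thus all $d$ parameters lie in the field generated over $\mathbb Q$ by the $d-|\mathcal N(S)|$ unmarked parameters, the other $|S|-1$ nonzero entries of $v$, and $\lambda$. By (T),

$$d\le\bigl(d-|\mathcal N(S)|\bigr)+\bigl(|S|-1\bigr)+1,\qquad\text{that is,}\qquad|\mathcal N(S)|\le|S|.\tag{1}$$

If $\lambda=0$, the last generator is not needed. The inequality is then strict, which is (i).

If $\lambda\ne0$, then $(Av)_i=\lambda v_i\ne0$ for every $x_i\in S$, so $S\subseteq\mathcal N(S)$. Now (1) forces $\mathcal N(S)=S$. No edge leaves $S$, so no vertex of $S$ reaches an output. $\square$

**Proposition 2.** *For an independent realization $(A,C)$,*

$$\operatorname{supp}\ker M=X_d.\tag{2}$$

*If in addition $A$ is diagonalizable, then*

$$\ker O=\mathbb C^{X_u}+\ker M,\qquad\text{and hence}\qquad\operatorname{supp}\ker O=X_u\cup X_d.\tag{3}$$

**Proof:** The columns of $M$ indexed by a dilation are linearly dependent, since they outnumber the rows in which they are nonzero. Conversely, a dependent set of columns contains the support of a nonzero vector of $\ker M$, and this support is a dilation by Proposition 1(i). So the minimal dilations are exactly the minimal dependent sets of columns.

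A column belongs to a minimal dependent set if and only if it is a linear combination of the other columns. (For the "if" direction, adjoin it to a minimal set of other columns whose span contains it.) The latter condition says that some vector of $\ker M$ is nonzero in that coordinate. This proves (2).

No edge leaves $X_u$. Therefore $\mathbb C^{X_u}$, like $\ker M$, is $A$-invariant and contained in $\ker C$, and both spaces lie in $\ker O$. Conversely, if $A$ is diagonalizable, its invariant subspace $\ker O$ is spanned by eigenvectors $v$, which satisfy $Cv=0$. Those with eigenvalue zero lie in $\ker M$. The others lie in $\mathbb C^{X_u}$ by Proposition 1(ii). This proves (3). $\square$

Let $X_F$ be the set of *functional states*, that is, the states indexing the nonzero columns of $\bar F$. Let $\bar e_i$ be the structured row whose only $*$ is in position $i$.

**Theorem 2** (Zhang et al., 2025a, Theorem 2)**.** *Let $(\bar A,\bar C,\bar F)$ be a structured triple with $\bar A$ generically diagonalizable. The following are equivalent:*

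- *(a) $(\bar A,\bar C,\bar F)$ is SFO.*
- *(b) All functional states are output-reachable, and $\operatorname{grank}[\bar A;\bar C;\bar F]=\operatorname{grank}[\bar A;\bar C]$.*
- *(c) All functional states are output-reachable, and $\operatorname{grank}[\bar A;\bar C;\bar e_i]=\operatorname{grank}[\bar A;\bar C]$ for every $x_i\in X_F$.*
- *(d) All functional states are output-reachable, and none belongs to a minimal dilation of $\mathcal G(\bar A,\bar C)$.*

**Proof:** By Lemma 1, choose an independent realization $(A,C,F)$ with $A$ diagonalizable. For $L=O$ and for $L=M$, we claim that

$$\ker L\subseteq\ker F\quad\Longleftrightarrow\quad X_F\cap\operatorname{supp}\ker L=\emptyset.\tag{4}$$

The implication from right to left is clear. For the converse, take a basis of $\ker L$ whose entries are rational functions, over $\mathbb Q$, of the parameters of $A$ and $C$. Suppose that a basis vector $v$ has $v_i\ne0$ for some $x_i\in X_F$. Then a row of $Fv=0$ expresses a parameter in column $i$ of $F$ as a rational function of the other parameters. This contradicts independence and proves (4).

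By Lemma 2, (4) and (3), statement (a) is equivalent to $X_F\cap(X_u\cup X_d)=\emptyset$, which is (d).

By Lemma 1, the rank equality in (b) means $\ker M\subseteq\ker F$. By (4) and (2), this is equivalent to $X_F\cap X_d=\emptyset$. Hence (b)$\Leftrightarrow$(d).

The same reasoning with $\bar e_i$ in place of $\bar F$ shows that the rank equality in (c) means $x_i\notin X_d$. Hence (c)$\Leftrightarrow$(d). $\square$

Diagonalizability was used only to span $\ker O$ by eigenvectors. The next example shows that it cannot simply be omitted.

**Example 1.** Take the edges $x_1\to x_3$, $x_2\to x_4$, $x_3\to y_1$ and $x_4\to y_1$, with parameters $\alpha,\beta,\gamma,\delta$ in this order, and let $X_F=\{x_1\}$. Every state is output-reachable and $X_d=\{x_3,x_4\}$, so (d) holds. However, $\ker O$ contains $(\beta\delta,-\alpha\gamma,0,0)^{\intercal}$, so the triple is not SFO. Here $\operatorname{grank}\bar A=2$ and $\nu=0$.

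**Remark 1** (Relation to earlier work)**.** The two conclusions of Proposition 1 are known in substance. Part (i) is a form of the classical relation between generic rank and Hall's condition (see Edmonds, 1967). Part (ii) corresponds to the theorem of Hosoe and Matsumoto (1979) on nonzero modes. The simplification lies in deriving both from the single count (1). Several other ingredients have precedents:

- Testing observability on eigenvectors goes back to Popov, Belevitch and Hautus (see Hautus, 1969).
- Algebraic independence is used systematically for structural controllability by Murota (2000).
- Counting transcendence degrees is a standard form of dimension counting. Shitov (2017) applies it to a different question on zero patterns.
- Lo Iudice et al. (2019) identify the observable nodes as the coordinates on which $\ker O$ vanishes.
- Lemma 2 is essentially the generic-rank test of Zhang et al. (2025b), and the relation between minimal dilations and the rank equality in (c) is due to Montanari et al. (2022). Both have been proved afresh above.

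We are not aware of an earlier use of the count (1) for this problem.

## 6 The corresponding criterion for SOC

Let $\bar B\in\{0,*\}^{n\times m}$ and $Q=[B,AB,\dots,A^{n-1}B]$. A realization $(A,B,C)$ is output controllable when $\operatorname{rank}CQ=p$, and $(\bar A,\bar B,\bar C)$ is *SOC* if it has such a realization.

A state is *input-reachable* if it can be reached in $\mathcal G(\bar A)$ from a state indexing a nonzero row of $\bar B$, paths of length zero included. Obtain $\bar A_r$ from $\bar A$ by setting to zero the rows and columns of all other states.

Form a digraph with three layers: the columns of $[\bar A_r,\bar B]$, the states, and the outputs. The $*$ entries of $[\bar A_r,\bar B]$ give the edges from the first layer to the second, and those of $\bar C$ give the edges from the second to the third. A *linking of size $p$* is a set of $p$ vertex-disjoint paths from the first layer to the third.

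**Corollary 1** (Zhang et al., 2025a, Corollary 4)**.** *If $\bar A$ is generically diagonalizable, then $\operatorname{grank}Q=\operatorname{grank}[\bar A_r,\bar B]$. Moreover, $(\bar A,\bar B,\bar C)$ is then SOC if and only if a linking of size $p$ exists.*

**Proof:** Take an independent realization with $A$ diagonalizable, and apply (3) to $(A^{\intercal},B^{\intercal})$. It shows that the left kernel of $Q$ is spanned by the vectors supported on input-unreachable states together with the left kernel of $[A,B]$.

Vectors of the first kind annihilate $[A_r,B]$, because the rows concerned are zero. Vectors of the second kind do so too, because each column of $A_r$ is either zero or a column of $A$. Hence $\operatorname{im}[A_r,B]\subseteq\operatorname{im}Q$. The reverse inclusion follows from $A^kB=A_r^kB$.

By Lemma 1, the two generic ranks agree, and SOC is equivalent to $\operatorname{rank}C[A_r,B]=p$. By the Cauchy–Binet formula, a $p\times p$ minor of $C[A_r,B]$ is a signed sum of distinct monomials, one for each linking of size $p$ that starts at the chosen columns. So some such minor is nonzero exactly when a linking of size $p$ exists. $\square$

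## 7 Conclusions

For independent parameters, a single count shows that the support of an unobservable eigenvector is either a dilation or a set that no edge leaves. When the state matrix is generically diagonalizable, such eigenvectors span the unobservable subspace, and the known SFO and SOC criteria follow by elementary linear algebra. Example 1 shows that a criterion for general systems must also account for generalized eigenvectors. Whether a similar count describes their supports is not settled here.

## References

Edmonds, J., 1967. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards* 71B, 241–245.

Fernando, T., Trinh, H., Jennings, L., 2010. Functional observability and the design of minimum order linear functional observers. *IEEE Transactions on Automatic Control* 55, 1268–1273.

Hautus, M.L.J., 1969. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae* 31, 443–448.

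Hosoe, S., Matsumoto, K., 1979. On the irreducibility condition in the structural controllability theorem. *IEEE Transactions on Automatic Control* 24, 963–966.

Lang, S., 2002. *Algebra*, revised 3rd ed. Springer.

Lin, C.T., 1974. Structural controllability. *IEEE Transactions on Automatic Control* 19, 201–208.

Linnemann, A., 1986. A further simplification in the proof of the structural controllability theorem. *IEEE Transactions on Automatic Control* 31, 638–639.

Lo Iudice, F., Sorrentino, F., Garofalo, F., 2019. On node controllability and observability in complex dynamical networks. arXiv:1901.05757.

Mayeda, H., 1981. On structural controllability theorem. *IEEE Transactions on Automatic Control* 26, 795–798.

Montanari, A.N., Duan, C., Aguirre, L.A., Motter, A.E., 2022. Functional observability and target state estimation in large-scale networks. *Proceedings of the National Academy of Sciences* 119, e2113750119.

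Montanari, A.N., Duan, C., Motter, A.E., 2025. On the Popov–Belevitch–Hautus tests for functional observability and output controllability. *Automatica*.

Murota, K., 2000. *Matrices and Matroids for Systems Analysis*. Springer.

Shitov, Y., 2017. Three observations on spectra of zero-nonzero patterns. arXiv:1705.08765.

Zhang, Y., Fernando, T., Darouach, M., 2025a. Generic diagonalizability, structural functional observability and output controllability. *Automatica*. arXiv:2409.17100.

Zhang, Y., Fernando, T., Darouach, M., 2025b. Functional observability, structural functional observability, and optimal sensor placement. *IEEE Transactions on Automatic Control*.

Zhang, Y., Han, Y., Xia, Y., Li, A., 2026. On diagonalizable systems with random structure. arXiv:2601.21710.
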